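\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{ass}[teo]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}_n(\Lambda,\kappa)}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hS}{\widehat S}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf Algorithm \thealgo. #2}\par\smallskip #3}}\end{center}}

\title{Inexact Newton methods with optimal Jacobian sampling for dense nonlinear systems of the second kind}
\author{Claude}
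\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Jacobian entries are needed to compute a Newton step when residuals are exact. The Jacobians have the form $J=I+K\in\R^{n\times n}$ with $|K_{ij}|\le\Lambda/n$ and $\|J^{-1}\|\le\kappa$, and are otherwise arbitrary. Sampling rules based on the matrix Bernstein inequality ask for about $n\Lambda^2\kappa^2\log n$ entries. We show that $O(\Lambda^4\kappa^2\log(2\Lambda\kappa))$ entries and logarithmically many Jacobian-vector products suffice. The number of entries depends neither on $n$ nor on the accuracy. Conversely, every adaptive randomized method needs $\widetilde\Omega(\Lambda^4\kappa^2)$ entries unless it uses $\widetilde\Omega(\Lambda^2)$ products, which is about what GMRES needs with no entries at all. Without products the complexity is $\widetilde\Theta(n\Lambda^2+\Lambda^4\kappa^2)$, and plain uniform sparsification attains it. The new step yields a globally convergent line-search method that selects its own sample size.
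\end{abstract}

\section{Introduction}
We are concerned with large nonlinear systems
\begin{equation}\label{sys}
F(x)=0,\qquad F\colon\R^n\to\R^n,
\end{equation}
whose residual is evaluated exactly and whose dense Jacobian is only sampled. At an iterate $x$, let $J=J(x)$ be the Jacobian and let $b=-F(x)$. An inexact Newton method \cite{DES} looks for a step $s$ such that
\begin{equation}\label{res}
\|Js-b\|\le\eta\|b\|,
\end{equation}
or, in error-oriented form,
\begin{equation}\label{err}
\|s-J^{-1}b\|\le\eta\|J^{-1}b\|.
\end{equation}

Bellavia, Malaspina and Morini \cite{BMM} proposed to compute the step from a random sample of the entries of $J$, and tested this on a discretized integral equation. Their theory fixes the sample size through the matrix Bernstein inequality. Their experiments also succeed with small uniform samples that this theory does not cover, and they leave the choice of the sample size for further study. We ask how many entries are really needed, by any method.

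We study this question for Jacobians of the second kind. Given $\Lambda,\kappa\ge1$, let
\begin{equation}\label{class}
\cC=\Big\{J=I+K\in\R^{n\times n}:\ \max_{i,j}|K_{ij}|\le\frac{\Lambda}{n},\ \ \|J^{-1}\|\le\kappa\Big\},
\end{equation}
and put $\ell=\log(2\Lambda\kappa)$. The model case is a discretized Urysohn equation, $F(x)_i=x_i+\frac1n\sum_jk_{ij}(x_j)-g_i$ with $|k_{ij}'|\le\Lambda$. We assume no smoothness in $(i,j)$, no symmetry or sign pattern, and no contraction property. Since $\|K\|_F\le\Lambda$, at most $O(\Lambda^2)$ singular values of $J$ are far from one.

A method is given $b$. It may read \emph{entries} of $J$ and form \emph{products} $Jv$. Products are the information that exact residuals supply: they are limits of forward differences, and for affine $F$ a product is equivalent to a residual evaluation. Products with $J^T$ are not available. Our main result is that the number of entries necessary and sufficient for (\ref{err}) with $\eta=1/2$ is, up to powers of $\ell$, as follows.
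\begin{center}
\begin{tabular}{c|c|c}
products allowed & entries & attained by\\ \hline
none & $n\Lambda^2+\Lambda^4\kappa^2$ & uniform sparsification\\
from $C\ell$ to $\Lambda^2\ell^{-24}$ & $\Lambda^4\kappa^2$ & Algorithm \ref{two}\\
$C\Lambda^2\ell$ or more & $0$ & GMRES
\end{tabular}
\end{center}
The last line is classical \cite{Moret}. We prove the upper and lower bounds in the first two. The upper bounds hold for all values of the parameters. The lower bounds hold when $n\ge\Lambda^2\kappa$, which is the range where $\Lambda^4\kappa^2\le n^2$, and when $\Lambda,\kappa$ are large and at least $\ell^{15}$. In the second line a single sample serves for every accuracy $\eta$, at the price of $O(\log(1/\eta))$ further products.

Entrywise sparsification has mostly been analyzed in the spectral norm, from \cite{AM} to the nearly optimal schemes of \cite{BKKS}. The condition in \cite{BMM} that keeps the sampled Jacobian invertible is an error below the smallest singular value of $J$. For dense $K$, the bounds in \cite{BMM,BKKS} then prescribe order $n\Lambda^2\kappa^2\log n$ entries. Bounds independent of $n$ are known for estimating the eigenvalues of a symmetric matrix from a random principal submatrix \cite{SW}, improving on \cite{BDDMR}. At resolution $1/\kappa$ they amount to $\widetilde O(\Lambda^4\kappa^4)$ entries. We solve nonsymmetric systems with a factor $\kappa^2$ fewer. Monte Carlo solvers combined with exact residuals \cite{Benzi} need a convergent Neumann series, and the complexity theory of \cite{HM} concerns the dependence on the accuracy for smooth kernels. Lower bounds are known for entries alone in kernel ridge regression \cite{FWY}, and for products alone \cite{DEM}. Our lower bound allows both kinds of queries, interleaved adaptively.

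Several ingredients come from earlier work. Our preconditioner is the two-grid operator of \cite{Atk}, with a random coarse grid and a sparsified coarse matrix. The splitting of the spectrum in Lemma \ref{nodes}, and the idea of sparsifying a sampled submatrix, are from \cite{BDDMR}. That independent nonsymmetric noise moves eigenvalues much less than its norm suggests is shown in \cite{CCF,BCN}. The orthogonality of minors used in Lemma \ref{det} is the tool of \cite{BCG,Han} for locating the spectra of random matrices. Haar matrices serve as hard instances for transpose-free solvers in \cite{DEM}, and the counting argument in Lemma \ref{frame} follows \cite{AFR}.

Section 2 describes the methods. Section 3 bounds their sample and iteration complexity. Section 4 proves the lower bounds, and Section 5 contains concluding remarks.

\subsection{Notations}
The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the spectral (or Euclidean), Frobenius and nuclear norms. Further, $\|A\|_{\max}=\max|A_{ij}|$, $\langle A,B\rangle=\tr A^TB$, $\circ$ is the entrywise product, $e_j$ is a coordinate vector and $\mathbf 1$ is the vector of ones. The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\ell$. Arithmetic is exact.

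\section{Inexact line-search methods}
The outer iteration is the backtracking scheme of \cite{EW}.

\algo{outer}{General scheme: $k$-th iteration}{
Given $x_k\in\R^n$ with $F(x_k)\ne0$.
\begin{description}
\item[Step 1.] Set $\eta_k=\min\{1/2,\|F(x_k)\|/\|F(x_0)\|\}$. Compute $s_k$ satisfying (\ref{res}) with $J=J(x_k)$, $b=-F(x_k)$, $\eta=\eta_k$.
\item[Step 2.] Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ such that
\[\|F(x_k+ts_k)\|\le(1-t/4)\|F(x_k)\|.\]
Set $x_{k+1}=x_k+t_ks_k$.
\end{description}}

We consider two ways of computing a step from sampled entries. The first uses no products and delivers (\ref{err}). The second builds on the first and delivers (\ref{res}), as Step 1 requires. Since $\|J\|\le2\Lambda$ on $\cC$, condition (\ref{res}) with $\eta/(2\Lambda\kappa)$ in place of $\eta$ implies (\ref{err}).

\subsection{Newton step with a sparsified Jacobian}
Given $N\le n^2$, let $\Xi$ have independent Bernoulli entries with mean $p=N/n^2$, and set
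\begin{equation}\label{one}
\widetilde J=I+p^{-1}\,\Xi\circ K,\qquad s=\widetilde J^{-1}b.
\end{equation}
This reads $N$ entries on average. It is the uniformly sparsified step of \cite{BMM}, in the version where entries are kept independently.

\subsection{Newton step with two-level sampling}
Draw $j_1,\dots,j_q$ independently and uniformly from $\{1,\dots,n\}$, and let $S\in\R^{q\times n}$ have rows $\sqrt{n/q}\,e_{j_a}^T$. The matrix $SKS^T$ is a rescaled principal submatrix of $K$, with entries bounded by $\Lambda/q$. We read only about $d$ entries in each of its rows. Let $\Xi\in\R^{q\times q}$ have independent Bernoulli entries with mean $d/q$, and define
\begin{equation}\label{prec}
\widetilde K=\frac qd\,\Xi\circ(SKS^T),\qquad P=I-KS^T(I+\widetilde K)^{-1}S.
\end{equation}
Forming $\widetilde K$ takes at most $qd$ entries on average. Applying $P$ takes one product and one solve of order $q$.

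\algo{two}{Step 1 of Algorithm \ref{outer}}{
Given $b\ne0$, $\eta\in(0,1/2]$ and $\Lambda$. Set $d=\lceil1000\Lambda^2\rceil$ and $q=d$.
\begin{description}
\item[Step 1.1] Draw new $S$ and $\Xi$ and form $\widetilde K$. If $I+\widetilde K$ is singular, go to Step 1.3.
\item[Step 1.2] Starting from $s=0$, repeat $s\leftarrow s+P(b-Js)$ a total of $\lceil\log_2(11q^3/\eta)\rceil$ times. If (\ref{res}) holds, return $s$.
\item[Step 1.3] Double $q$ and go to Step 1.1.
\end{description}}

We call one pass through Steps 1.1 and 1.2 a \emph{trial}. The algorithm does not need to know $\kappa$, and the step it returns always satisfies (\ref{res}).

\section{Sample and iteration complexity}
At our sample sizes the sparsification error can be of order one in norm, far above $1/\kappa$. We therefore control inverses through determinants. We first treat the step (\ref{one}), then the preconditioner (\ref{prec}), and finally the nonlinear iteration.

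\subsection{Analysis of the sparsified step}
\begin{lem}\label{det}
Let $W\in\R^{n\times n}$ have independent entries with mean zero and variance at most $\theta^2$. Let $B\in\mathbb C^{n\times n}$ satisfy $\theta^2\|B\|_F^2\le\nu<1$. Put $D=\det(I+BW)$ and $H=\adj(I+BW)-DI$. Then, for every $x\in\mathbb C^n$,
\[
\E|D-1|^2\le\frac{\nu}{1-\nu},\qquad \E\|Hx\|^2\le\frac{\nu}{(1-\nu)^2}\|x\|^2 .
\]
\end{lem}
\begin{proof}
Let $X^{(k)}$ be the matrix of $k\times k$ minors of $X$. By the Cauchy--Binet formula,
\[
\det(I+XW)=1+\sum_{k=1}^n\tr\big(X^{(k)}W^{(k)}\big).
\]
Each $k\times k$ minor of $W$ is a signed sum of $k!$ products of $k$ distinct entries. Products over different sets of entries are orthogonal in $L^2$, and no product occurs in two minors. Hence, for deterministic $Y_k$,
\begin{equation}\label{orth}
\E\Big|\sum_{k\ge1}\tr\big(Y_kW^{(k)}\big)\Big|^2\le\sum_{k\ge1}k!\,\theta^{2k}\|Y_k\|_F^2 .
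\end{equation}
The number $\|B^{(k)}\|_F^2$ is the $k$-th elementary symmetric function of the squared singular values of $B$, so it is at most $\|B\|_F^{2k}/k!$. Taking $Y_k=B^{(k)}$ gives the first bound.

Let $\|x\|=1$. Since $H=-BW\adj(I+BW)$, Jacobi's formula gives, for any vector $a$,
\[
-a^*Hx=\frac{d}{dt}\det\big(I+(I+txa^*)BW\big)\Big|_{t=0}=\sum_{k\ge1}\tr\big(Y_{k,a}W^{(k)}\big),
\]
where $Y_{k,a}$ is the derivative of $((I+txa^*)B)^{(k)}$ at $t=0$. Take a unitary $O$ with $Ox=e_1$, and let $a_j=O^*e_j$. The matrix $O^{(k)}$ is unitary, and $O^{(k)}Y_{k,a_j}$ is the derivative of $((I+te_1e_j^T)OB)^{(k)}$.

The row of this derivative indexed by a set $\alpha$ vanishes unless $1\in\alpha$ and $j\notin\alpha\setminus\{1\}$. In that case it equals, up to sign, the row of $(OB)^{(k)}$ indexed by $(\alpha\setminus\{1\})\cup\{j\}$. Each index set arises from at most $k$ pairs $(\alpha,j)$. Thus $\sum_j\|Y_{k,a_j}\|_F^2\le k\|B^{(k)}\|_F^2$. Summing (\ref{orth}) over $j$ gives $\E\|Hx\|^2\le\sum_kk\nu^k=\nu/(1-\nu)^2$.
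\end{proof}

\begin{teo}\label{thone}
Let $J$ be any nonsingular matrix, let $W$ be as in Lemma \ref{det}, and fix $b\ne0$ and $\eta\in(0,1]$. With probability at least $1-10\,\theta^2\|J^{-1}\|_F^2/\eta^2$, the matrix $J+W$ is nonsingular and $s=(J+W)^{-1}b$ satisfies (\ref{err}).

In particular, for $J\in\cC$ the step (\ref{one}) exists and satisfies (\ref{err}) with probability at least
\[
1-\frac{20\,(n\Lambda^2+\Lambda^4\kappa^2)}{N\eta^2}.
\]
\end{teo}
\begin{proof}
Let $B=J^{-1}$, $x=Bb$ and $\nu=\theta^2\|B\|_F^2$. We may assume $\nu\le1/10$, as otherwise there is nothing to prove. If $D\ne0$, then $s=(I+BW)^{-1}x=x+Hx/D$. By Lemma \ref{det} and Markov's inequality, both $|D|\ge1/2$ and $\|Hx\|\le\eta\|x\|/2$ hold, except with probability
\[
\frac{4\nu}{1-\nu}+\frac{4\nu}{\eta^2(1-\nu)^2}\le\frac{10\nu}{\eta^2}.
\]
For (\ref{one}) we can take $\theta^2=\Lambda^2/N$. Also $J^{-1}=I-J^{-1}K$ gives $\|J^{-1}\|_F\le\sqrt n+\Lambda\kappa$.
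\end{proof}

The first statement also covers the importance sampling of \cite{BMM}, applied to any part $K$ of an arbitrary Jacobian, when the number of draws is Poisson with mean $N$. The entries are then independent and $\theta^2\le2\|K\|_F^2/N$. For fixed $\eta$, the factor $n\|J^{-1}\|^2\log n$ of the Bernstein rule is thus replaced by $\|J^{-1}\|_F^2$.

\subsection{Analysis of the two-level step}
We use the following result \cite[Th.~3.1]{RV}. Let $y_1,\dots,y_q$ be independent copies of a random vector $y$ with $\|y\|\le M$ and $\|\E yy^T\|\le1$. Then $\E\|\frac1q\sum_ay_ay_a^T-\E yy^T\|\le CM\sqrt{\log q/q}$, provided that the right-hand side is less than one.

Let $\Delta=S^TS-I$. Suppose that the $n$ rows of a matrix $X$ have norm at most $\alpha/\sqrt n$, and put $\beta=\alpha\sqrt{\log q/q}$. Taking $y_a=\sqrt nX^Te_{j_a}/(\|X\|+2C\beta)$ gives
\begin{equation}\label{rv}
\E\|X^T\Delta X\|\le C\beta(\|X\|+\beta),\qquad \E\|SX\|\le C(\|X\|+\beta).
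\end{equation}

The inner iteration will be described by the pencil
\[
M(\zeta)=I+\hS K\hS^T\Theta(\zeta),\qquad \hS=\begin{pmatrix}I\\S\end{pmatrix},\qquad \Theta(\zeta)=\diag\big(\zeta I_n,(1-\zeta)I_q\big).
\]

\begin{lem}\label{nodes}
Let $J\in\cC$ and $q\ge C\Lambda^2\kappa^2\ell$. With probability at least $0.98$, $\|M(\zeta)^{-1}\|\le400\kappa$ for all complex $\zeta$ with $|\zeta|\le4$.
\end{lem}
\begin{proof}
Let $c_1\le1/2$ be an absolute constant to be chosen, and put $\mu=c_1/\kappa$. By taking the constant in the statement large, we may assume that
\[
\omega:=\Lambda\sqrt{\log q/q}\le c_1\mu .
\]
The constants $C$ below do not depend on $c_1$.

Write $K=K_1+K_2$, where $K_1=U\Sigma V^T$ collects the singular values larger than $\mu$. Then $\|K_2\|\le\mu$, and $J_1=I+K_1$ satisfies $\|J_1^{-1}\|\le2\kappa$. Since $K_1=KVV^T=UU^TK$, all rows and columns of $K$, $K_1$ and $K_2$ have norm at most $\Lambda/\sqrt n$. The rows of $V=K^TU\Sigma^{-1}$ have norm at most $\Lambda/(\mu\sqrt n)$. It follows that $\|K_2\|_{\max}\le2\Lambda^2/(\mu n)$.

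\emph{Small singular values.} By (\ref{rv}), $\E\|SK_2\|$ and $\E\|K_2S^T\|$ are at most $C\mu$, and $\E\|SV\|\le C$. The diagonal entries of $SK_2S^T$ are bounded by $2\Lambda^2/(\mu q)\le2\mu$.

The off-diagonal part of a matrix $Y$ is four times the average of $\Pi Y(I-\Pi)$ over all coordinate projectors $\Pi$. For fixed $\Pi$, the matrices $\Pi S$ and $(I-\Pi)S$ are independent. So the off-diagonal part of $SK_2S^T$ has expected norm at most $4\E\|SK_2S'^T\|$, where $S'$ is an independent copy of $S$. The rows of $K_2S'^T=KS'^T-KV(S'V)^T$ have norm at most $(1+\|S'V\|)\Lambda/\sqrt n$. Using (\ref{rv}) conditionally on $S'$, we get
\[
\E\|SK_2S'^T\|\le C\,\E\big[\|K_2S'^T\|+\omega(1+\|S'V\|)\big]\le C\mu .
\]
Adding the four blocks gives $\E\|\hS K_2\hS^T\|\le Cc_1/\kappa$.

\emph{Large singular values.} Factor $K_1=AZ^T$ with $A=U\min(\Sigma,I)$ and $Z=V\max(\Sigma,I)$. Then $\|A\|\le1$, and the rows of $A$ have norm at most $\Lambda/\sqrt n$. Put
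\[
G^T=Z^TJ_1^{-1}=(I+Z^TA)^{-1}Z^T,\qquad R=I-J_1^{-1}=K_1J_1^{-1}=J_1^{-1}K_1 .
\]
From $\|Z^Tz\|\le\|V^Tz\|+\|K_1z\|$ with $z=J_1^{-1}y$ we get $\|G^Ty\|\le\|V^Ty\|+2\|Ry\|$. Hence $\|G\|\le7\kappa$, and the rows of $G$ have norm at most $3\kappa\Lambda/(c_1\sqrt n)$. The matrix $X=[A,\ G/\kappa]$ therefore has norm at most $8$ and rows of norm at most $4\Lambda/(c_1\sqrt n)$. By (\ref{rv}), $\E\|X^T\Delta X\|\le Cc_1/\kappa$.

\emph{Conclusion.} For $c_1$ small enough, Markov's inequality shows that with probability at least $0.98$,
\[
\|\hS K_2\hS^T\|\le\frac1{2000\kappa},\qquad \|X^T\Delta X\|\le\frac1{10\kappa}.
\]
Then $\|G^T\Delta A\|\le1/10$. Since $\hS^T\hS=2I+\Delta$, also $\|\hS A\|\le\sqrt3$ and $\|\hS G\|\le10\kappa$.

Let $|\zeta|\le4$, so that $\|\Theta\|\le5$, and put $M_1=I+\hS K_1\hS^T\Theta$. We have $\hS^T\Theta\hS=I+(1-\zeta)\Delta$, and therefore
\[
I+Z^T\hS^T\Theta\hS A=(I+Z^TA)\big(I+(1-\zeta)G^T\Delta A\big).
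\]
The Woodbury formula gives
\[
M_1^{-1}=I-\hS A\big(I+(1-\zeta)G^T\Delta A\big)^{-1}(\hS G)^T\Theta ,
\]
so $\|M_1^{-1}\|\le1+100\sqrt3\,\kappa\le200\kappa$. The claim follows from $\|M-M_1\|\le1/(400\kappa)$.
\end{proof}

\begin{lem}\label{rich}
There is an absolute constant $C_*$ with the following property. Let $J\in\cC$, $d=\lceil1000\Lambda^2\rceil$ and $q\ge q_*:=\lceil C_*\Lambda^2\kappa^2\ell\rceil$. With probability at least $0.95$, the matrix $I+\widetilde K$ is nonsingular and
\[
\|(I-JP)^ib\|\le q^3\,2^{-i}\big(\|b\|+\|Sb\|\big)\qquad\text{for all }b\in\R^n,\ i\ge0 .
\]
\end{lem}
\begin{proof}
We take $C_*$ large, so that in particular $q_*\ge d$. Fix $S$ in the event of Lemma \ref{nodes}. The matrix $W=\widetilde K-SKS^T$ has independent centered entries. They have variance at most $\Lambda^2/(qd)$ and modulus at most $\Lambda/d\le1$, so $\|W\|\le q$.

Let $B(\zeta)$ be the lower right $q\times q$ block of $M(\zeta)^{-1}$. We have $M^{-1}=I-M^{-1}\hS K\hS^T\Theta$ and $\|\hS K\hS^T\|_F\le2\Lambda$. Hence
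\[
\|B(\zeta)\|_F\le\sqrt q+4000\Lambda\kappa\le2\sqrt q,\qquad|\zeta|\le4 .
\]
Thus Lemma \ref{det} applies to $B(\zeta)$ and $W$ with $\nu=1/250$. The corresponding $D(\zeta)$ and $H(\zeta)$ are holomorphic near the disc $|\zeta|\le4$.

For a vector-valued function $f$ that is holomorphic near this disc, the Cauchy--Schwarz inequality applied to its Taylor series gives
\[
\max_{|\zeta|\le2}\|f(\zeta)\|^2\le\frac43\cdot\frac1{2\pi}\int_0^{2\pi}\|f(4e^{\mathrm i\phi})\|^2\,d\phi .
\]
We use this for $D-1$, and for $H$ in the Frobenius norm. Lemma \ref{det} and Markov's inequality then show that $|D|\ge1/2$ and $\|H\|_F\le\sqrt q$ on the whole disc $|\zeta|\le2$, except with probability
\[
\frac{16\nu}{3(1-\nu)}+\frac{4\nu}{3(1-\nu)^2}<0.03 .
\]
On this event $\|(I+B(\zeta)W)^{-1}\|=\|I+H/D\|\le3\sqrt q$ for $|\zeta|\le2$.

Let $\widehat W=\diag(0,W)$, and suppose that $(M+\widehat W)y=g$ with $y=(u,v)$. Then $y=M^{-1}g-M^{-1}(0,Wv)$. So $(I+BW)v$ is the lower block of $M^{-1}g$, which bounds $v$ and then $y$. We obtain
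\begin{equation}\label{pencil}
\|(M(\zeta)+\widehat W)^{-1}\|\le400\kappa\,(1+1200\,\kappa q^{3/2}),\qquad|\zeta|\le2 .
\end{equation}
At $\zeta=0$ this matrix is block triangular with diagonal blocks $I$ and $I+\widetilde K$. Hence $I+\widetilde K$ is nonsingular.

Now put $r_i=(I-JP)^ib$, $u_i=Pr_i$, $v_i=(I+\widetilde K)^{-1}Sr_i$ and $y_i=(u_i,v_i)$. From (\ref{prec}) we get $r_i=u_i+KS^Tv_i$, and then
\[
(I+\widehat W)y_i+\hS KS^Tv_i=\hS r_i,\qquad r_{i+1}=K(S^Tv_i-u_i).
\]
Multiplying by $\zeta^i$ and summing gives, for small $|\zeta|$,
\[
\big(M(\zeta)+\widehat W\big)\sum_{i\ge0}\zeta^iy_i=\hS b .
\]
By (\ref{pencil}) and Cauchy's estimate, $\|y_i\|\le C\kappa^2q^{3/2}2^{-i}\|\hS b\|$. Since $\|KS^T\|\le\Lambda$, we have $\|r_i\|\le2\Lambda\|y_i\|$. Finally $2C\Lambda\kappa^2\le q^{3/2}$ when $C_*$ is large.
\end{proof}

\begin{teo}\label{thtwo}
Let $J\in\cC$, $b\ne0$ and $\eta\in(0,1/2]$.
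\begin{description}
\item[i)] A trial with $q=q_*$ returns a step satisfying (\ref{res}) with probability at least $0.9$. It reads $O(\Lambda^4\kappa^2\ell)$ entries in expectation and uses $O(\ell+\log(1/\eta))$ products.
\item[ii)] Algorithm \ref{two} terminates almost surely. In expectation it reads $O(\Lambda^4\kappa^2\ell)$ entries and uses $O(\ell^2+\ell\log(1/\eta))$ products.
\end{description}
\end{teo}
\begin{proof}
Since $\E\|Sb\|^2=\|b\|^2$, we have $\|Sb\|\le10\|b\|$ with probability at least $0.99$. By Lemma \ref{rich}, every trial with $q\ge q_*$ then succeeds with probability at least $0.9$. A trial reads at most $qd$ entries on average and uses $O(\log(q/\eta))$ products. This proves i).

There are $O(\ell)$ trials with $q<q_*$, and their values of $q$ sum to at most $2q_*$. The $j$-th later trial has $q\le2^jq_*$ and is reached with probability at most $10^{1-j}$. Summing the costs proves ii).
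\end{proof}

For comparison, the relative residual of GMRES after $i$ products is at most $\prod_{j\le i}\sigma_j(K)\sigma_j(J^{-1})$, with singular values in decreasing order \cite{Moret}. On $\cC$ each factor is at most $\Lambda\kappa$. For $j>16\Lambda^2$ we have $\sigma_j(K)\le1/4$, and the factor is at most $1/3$. So $O(\Lambda^2\ell+\log(1/\eta))$ products suffice with no entries.

\subsection{Complexity of the nonlinear iteration}
\begin{ass}\label{reg}
$F$ is continuously differentiable. Whenever $\|F(x)\|\le\|F(x_0)\|$, we have $J(x)\in\cC$, and $\|J(y)-J(x)\|\le L\|y-x\|$ for all $y$ with $\|y-x\|\le2\kappa\|F(x_0)\|$.
\end{ass}

\begin{teo}\label{global}
Let Assumption \ref{reg} hold, let $\Gamma=L\kappa^2\|F(x_0)\|$ and let $\varepsilon\in(0,1/4]$. Almost surely, Algorithm \ref{outer} with Algorithm \ref{two} reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within $O(\Gamma+\log\log(1/\varepsilon))$ iterations. The expected total number of Jacobian entries is
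\[
O\Big(\Lambda^4\kappa^2\ell\,\big(\Gamma+\log\log(1/\varepsilon)\big)\Big).
\]
Each iteration uses $O(\log(2+\Gamma))$ residuals and, in expectation, $O(\ell^2+\ell\log(1/\varepsilon))$ products.
\end{teo}
\begin{proof}
Let $\varphi_k=\|F(x_k)\|/\|F(x_0)\|$. By (\ref{res}), $\|s_k\|\le\frac32\kappa\|F(x_k)\|$. Hence, for $t\in[0,1]$,
\[
\|F(x_k+ts_k)\|\le\Big(1-t+t\eta_k+\tfrac98\Gamma\varphi_kt^2\Big)\|F(x_k)\| .
\]
The test in Step 2 therefore holds when $9\Gamma\varphi_kt\le2$. It follows that
\[
t_k\ge\min\Big\{1,\frac1{9\Gamma\varphi_k}\Big\},\qquad \varphi_{k+1}\le\varphi_k-\min\Big\{\frac{\varphi_k}4,\frac1{36\Gamma}\Big\}.
\]
After $O(1+\Gamma)$ iterations, $\psi_k=2(1+\Gamma)\varphi_k$ is at most $2/9$. From then on $t_k=1$, $\eta_k=\varphi_k$ and $\psi_{k+1}\le\psi_k^2$. This gives the iteration count. Before termination $\eta_k\ge\varepsilon$, so the costs follow from Theorem \ref{thtwo}, applied conditionally on $x_k$.
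\end{proof}

\section{Lower bounds}
We now consider arbitrary randomized methods. They choose entries and products adaptively, receive exact answers, and may perform any measurable computation between queries. We take $F(x)=Jx-b$, so residual evaluations count as products.

The difficulty is that a product returns $n$ exact real numbers. It can be combined with the entries already read, in a different way in each row, to isolate further information. We show that all this information is dominated by a few exact products with a hidden orthogonal matrix and one weak Gaussian observation of that matrix.

\begin{ass}\label{large}
$\ell$ exceeds a sufficiently large absolute constant, and $\min\{\Lambda,\kappa\}\ge\ell^{15}$.
\end{ass}

This assumption holds throughout the section, and $o(\cdot)$ refers to $\ell\to\infty$. In Sections 4.1 and 4.2 we fix
\begin{gather*}
\lambda=\ell^{-5},\qquad \delta=\lambda^2,\qquad r=\lfloor\Lambda^2/\ell^2\rfloor,\qquad n=\lfloor500r\kappa\rfloor,\qquad \rho=r/n,\\
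m=\lfloor r/100\rfloor,\qquad k=\lfloor\lambda^4r\rfloor,\qquad h=\lceil\log_2(r+1)\rceil .
\end{gather*}
Then $\log n\le2\ell$, $h\le3\ell$, $k\ge1$ and $\rho\le\lambda^3/400$.

We use these standard facts \cite{Ver}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $a\ge a'$, the singular values of a standard Gaussian $a\times a'$ matrix lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. For a uniform unit vector in $\R^a$, a coordinate exceeds $t/\sqrt a$ in modulus with probability at most $2e^{-ct^2}$. For $t\le1$, the squared norm of its first $a'$ coordinates lies within $ta'/a$ of $a'/a$, except with probability $2e^{-ca't^2}$.

\subsection{Construction of the hard systems}
\begin{lem}\label{frame}
There is $U\in\R^{n\times r}$ with orthonormal columns such that:
\begin{description}
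\item[i)] $\|UU^T-\rho I\|_{\max}\le C\sqrt{r\ell}/n$.
\item[ii)] $\|U^Tz\|\le\sqrt\lambda\,\|z\|$ whenever $z$ has at most $2\delta n$ nonzero entries.
\item[iii)] Let $x_1,\dots,x_m\in\R^n$ span a space of dimension at most $k$. Let $y_j$ be a unit vector that differs from $x_j$ in at most $\delta n$ coordinates. Then $\sum_{j=1}^my_j^TUv_j\le4\sqrt\lambda\,m$ for all orthonormal $v_1,\dots,v_m\in\R^r$.
\end{description}
\end{lem}
\begin{proof}
Let $U=G(G^TG)^{-1/2}$ with $G\in\R^{n\times r}$ standard Gaussian. Each event below has probability $1-o(1)$. The first is $\|(G^TG)^{-1/2}\|\le2/\sqrt n$.

i) The range of $U$ is uniformly distributed. So $|\|U^Tz\|^2-\rho|\le C\rho\sqrt{\ell/r}$ holds simultaneously for all vectors $z=e_i$ and $z=(e_i\pm e_j)/\sqrt2$, $i\ne j$. Polarization gives the claim.

ii) There are $\exp(o(\lambda n))$ sets of $\lfloor2\delta n\rfloor$ rows. By a union bound, each corresponding submatrix of $G$ has norm at most $\sqrt{2\delta n}+\sqrt r+\sqrt{\lambda n}/4\le\sqrt{\lambda n}/2$.

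iii) Let $\mathcal S\subset\{\pm1\}^{n\times m}$ be the set of sign patterns of matrices that have rank at most $k+1$ and no zero entry. By Warren's theorem \cite{Warren}, $a$ quadratic polynomials in $a'\le a$ variables have at most $(8ea/a')^{a'}$ sign patterns without zeros. With $a=nm$ and $a'=(k+1)(n+m)$, this gives
\[
\log|\mathcal S|\le C\lambda^4\log(1/\lambda)\,nm=o(\lambda^3nm).
\]
For $\Sigma\in\mathcal S$, the function $G\mapsto\|G^T\Sigma\|_*=\max_{V^TV=I}\langle\Sigma,GV\rangle$ is $\sqrt{nm}$-Lipschitz. Its mean is at most $m\sqrt{nr}\le\lambda^{3/2}nm/20$. A union bound gives $\|G^T\Sigma\|_*\le\lambda^{3/2}nm/2$, and hence
\begin{equation}\label{sign}
\|U^T\Sigma\|_*\le\lambda^{3/2}m\sqrt n\qquad\text{for all }\Sigma\in\mathcal S .
\end{equation}

Let $\alpha=(\delta n)^{-1/2}$, and let $\bar x_j$ be $x_j$ with its entries clipped to $[-\alpha,\alpha]$. Then
\[
[\bar x_1,\dots,\bar x_m]=\frac12\int_{-\alpha}^{\alpha}\sign\big([x_1,\dots,x_m]-t\mathbf 1\mathbf 1^T\big)\,dt .
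\]
The integrand lies in $\mathcal S$ for all but finitely many $t$. By (\ref{sign}), $\sum_j\bar x_j^TUv_j\le\alpha\lambda^{3/2}m\sqrt n=\sqrt\lambda\,m$.

The vector $y_j-\bar x_j$ is supported where $y_j$ differs from $x_j$ or exceeds $\alpha$ in modulus. There are at most $2\delta n$ such coordinates, so its norm is at most $1+\sqrt2$. By ii), $\sum_j(y_j-\bar x_j)^TUv_j\le3\sqrt\lambda\,m$.
\end{proof}

Fix such a matrix $U$, with rows $u_i^T$. Let $Q\in\R^{r\times r}$ be Haar orthogonal, and let $Z\in\R^{n\times n}$ be standard Gaussian and independent of $Q$. With $\gamma=1000\rho$ and $\sigma=\sqrt r/n$, set
\begin{equation}\label{hard}
J=(1+\rho)I-UU^T+\gamma\,UQU^T+\sigma Z,\qquad b=Ue_1 .
\end{equation}

\begin{lem}\label{member}
With probability at least $0.99$, the following hold. First, $\|J-I\|_{\max}\le\Lambda/(2n)$ and $\|J^{-1}\|\le\kappa$. Second, every $s$ that satisfies (\ref{res}) or (\ref{err}) with $\eta=1/2$ has $\|\gamma QU^Ts-e_1\|\le0.6$.
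\end{lem}
\begin{proof}
Lemma \ref{frame} i) gives $\|u_i\|^2\le2\rho$. By a union bound, all $|u_i^TQu_j|$ and $\sigma|Z_{ij}|$ are at most $C\sqrt{r\ell}/n$ with probability $1-o(1)$. Hence $\|J-I\|_{\max}\le C\sqrt{r\ell}/n\le\Lambda/(2n)$.

With probability $1-o(1)$ we also have $\|\sigma Z\|\le3\sqrt\rho$ and $\|\sigma U^TZU\|\le3\rho$. Write $J$ in blocks with respect to the range of $U$ and its orthogonal complement. Then $\|J_{11}-\gamma Q\|\le4\rho$, $\|J_{12}\|,\|J_{21}\|\le3\sqrt\rho$ and $\|J_{22}^{-1}\|\le2$. The Schur complement $H=J_{11}-J_{12}J_{22}^{-1}J_{21}$ therefore satisfies
\[
\|H-\gamma Q\|\le22\rho=0.022\gamma .
\]
Block inversion gives $\|J^{-1}\|\le2+(1+6\sqrt\rho)^2\|H^{-1}\|\le2/\gamma\le\kappa$.

Let $s_1=U^Ts$. If (\ref{res}) holds and $Js-b$ has blocks $g_1,g_2$, then $Hs_1-e_1=g_1-J_{12}J_{22}^{-1}g_2$. If (\ref{err}) holds, we use that $J^{-1}b$ has first block $H^{-1}e_1$ and norm at most $(1+6\sqrt\rho)\|H^{-1}\|$. In both cases
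\[
\|Hs_1-e_1\|\le\tfrac12(1+6\sqrt\rho)\|H\|\|H^{-1}\|\le0.55 .
\]
Then $\gamma\|s_1\|\le1.55/0.978\le1.6$, and $\|\gamma Qs_1-e_1\|\le0.55+0.022\cdot1.6\le0.6$.
\end{proof}

\subsection{Analysis of the query process}
We need the classical dyadic bound for triangular truncation \cite{KP}, in the following form.

\begin{lem}\label{tri}
Give each row and each column of a matrix a level in $\{0,\dots,r\}$. Suppose that, for every $p$, the block with row levels $\le p$ and column levels $>p$ has norm at most $\vartheta$. Set to zero all entries whose row level is not smaller than their column level. The resulting matrix has norm at most $h\vartheta$.
\end{lem}
\begin{proof}
Write the levels with $h$ binary digits. Group the retained entries by the leading position in which the two levels differ. Within a group, each common prefix gives a submatrix of one of the blocks in the hypothesis. Different prefixes use disjoint rows and disjoint columns. So each of the $h$ groups has norm at most $\vartheta$.
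\end{proof}

Fix a deterministic method that, on every input, uses at most $k$ products and $\delta^2n^2$ entries. We run it on (\ref{hard}). Up to a known vector, row $i$ of $J$ is
\[
g_i=\gamma UQ^Tu_i+\sigma z_i,
\]
where $z_i^T$ is row $i$ of $Z$. Let $\cL_i$ be the span of all vectors multiplied so far and of those $e_j$ for which $J_{ij}$ has been read. Call row $i$ \emph{light} while at most $\delta n$ of its entries have been read.

We keep a record that contains more than the answers to the queries. It includes an initially empty list of orthonormal vectors $v_1,v_2,\dots\in\R^r$, with span $\cV$. Each query is processed as follows, with all choices made by fixed measurable rules.
\begin{description}
\item[(a)] Update the spaces $\cL_i$ and the set of light rows to include the new query.
\item[(b)] While there are a light row $i$ and unit vectors $y\in\cL_i$, $v\perp\cV$ with $y^TUv>4\sqrt\lambda$, append $v$ to the list and record $Qv$.
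\item[(c)] For each $i$ such that $\cL_i$ has grown, take a unit vector $a$ in the new space that is orthogonal to the old one, and record $a^Tg_i$.
\end{description}
The record determines the projection of each $g_i$ on $\cL_i$, and hence the answers. By Lemma \ref{frame} iii), step (b) appends fewer than $m$ vectors in total. When the method outputs $s$, we extend the list to exactly $m$ vectors in such a way that $U^Ts\in\cV$, again recording each $Qv_j$.

Let the $t$-th number recorded in (c) be $a_t^Tg_{i_t}$, and let $\Pi_t$ be the projector on $\cV^\perp$ at that time. Since $Q$ is already recorded on $\cV$, this number is equivalent to
\[
\langle M_t,Q\rangle+\xi_t,\qquad M_t=1000\sqrt r\;u_{i_t}\,a_t^TU\Pi_t,\qquad \xi_t=a_t^Tz_{i_t}.
\]
The matrices $e_{i_t}a_t^T$ are orthonormal, and each is determined by the earlier record. Hence $\xi_t$ is standard normal given $Q$ and the earlier record. Define an operator on $r\times r$ matrices by $\cI(A)=\sum_t\langle M_t,A\rangle M_t$.

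\begin{lem}\label{info}
On every run, $\|\cI\|<\tau:=2\cdot10^7\lambda h^2r$.
\end{lem}
\begin{proof}
Let $R_i$ be the matrix with rows $a_t^TU\Pi_t$, for those $t$ with $i_t=i$. Complete the list to an orthonormal basis $v_1,\dots,v_r$. Give row $t$ the level $\dim\cV$ at time $t$, and give column $j$ the level $j$. In this basis, $R_i$ is the truncation of the matrix $(a_t^TUv_j)_{t,j}$ described in Lemma \ref{tri}.

The vectors $a_t$ belonging to row $i$ are orthonormal, so $\|R_i\|\le h$ in all cases. Suppose that row $i$ stays light. Fix $p$, and consider the last of its times $t$ with level at most $p$. At that time all the $a_t$ of the block lie in $\cL_i$, all $v_j$ with $j>p$ are orthogonal to $\cV$, and the loop in (b) has ended. So the block has norm at most $4\sqrt\lambda$, and $\|R_i\|\le4\sqrt\lambda\,h$.

At most $\delta n$ rows cease to be light. By Lemma \ref{frame} ii), the sum of $\|A^Tu_i\|^2$ over these rows is at most $\lambda\|A\|_F^2$. The sum over all rows is $\|A\|_F^2$. Therefore
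\[
\langle A,\cI(A)\rangle=10^6r\sum_i\|R_iA^Tu_i\|^2\le17\cdot10^6\lambda h^2r\,\|A\|_F^2 .\qedhere
\]
\end{proof}

We complete these measurements to an isotropic one. With an independent standard Gaussian matrix $\xi_*$, let
\[
Y=\tau Q+\sum_t\xi_tM_t+(\tau I-\cI)^{1/2}(\xi_*).
\]
Put $w_j=Qv_j$. Let $\mathcal H_j$ be the record at the moment when $v_j$ has been chosen but $w_j$ has not yet been recorded.

\begin{lem}\label{post}
The matrix $Y-\tau Q$ has independent $N(0,\tau)$ entries. Given $\mathcal H_j$ and $Y$, the matrix $Q$ has density proportional to $\exp\langle Y,Q\rangle$ with respect to the uniform measure on
\[
\mathcal O_j=\{Q\text{ orthogonal}:\ Qv_p=w_p\text{ for }p<j\}.
\]
\end{lem}
\begin{proof}
Let $\cI'$ be the part of $\cI$ formed from the measurements in $\mathcal H_j$. Let $Y'=\sum(\langle M_t,Q\rangle+\xi_t)M_t$, summed over the same measurements. Each choice in the process depends only on the earlier record. So, by Bayes' formula, the law of $Q$ given $\mathcal H_j$ has density on $\mathcal O_j$ proportional to
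\[
\exp\big(\langle Y',Q\rangle-\tfrac12\langle Q,\cI'(Q)\rangle\big).
\]

Condition on $Q$ and $\mathcal H_j$. For fixed $A$, the successive products of the factors $\exp(\xi_t\langle M_t,A\rangle-\frac12\langle M_t,A\rangle^2)$ over the later measurements form a martingale of bounded length. We append the analogous factor for $\xi_*$. The variances then add up to $\langle A,(\tau I-\cI')(A)\rangle$ on every run. This identifies the moment generating function, and shows that $Y-Y'$ is Gaussian with mean $(\tau I-\cI')(Q)$ and covariance $\tau I-\cI'$. The same argument, started from the empty record, proves the first claim.

As a function of $Q$, the likelihood of $Y$ is thus proportional to
\[
\exp\big(\langle Y-Y',Q\rangle-\tfrac12\langle Q,(\tau I-\cI')(Q)\rangle\big).
\]
The product of the two displayed expressions is $\exp(\langle Y,Q\rangle-\tau r/2)$, because $\|Q\|_F^2=r$.
\end{proof}

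\begin{lem}\label{haar}
With $\beta_j=e_1^Tw_j$, we have $\E\sum_{j=1}^m\beta_j^2\le1/50$.
\end{lem}
\begin{proof}
We integrate by parts on $\mathcal O_j$, conditionally on $\mathcal H_j$ and $Y$. Let $f_1,\dots,f_{r-j+1}$ be an orthonormal basis of $\{w_1,\dots,w_{j-1}\}^\perp$. This space contains $w_j$ and
\[
c_j=e_1-\sum_{p<j}\beta_pw_p,
\]
and $\beta_j=c_j^Tw_j$. Let $\Omega_i=c_jf_i^T-f_ic_j^T$. The flow $Q\mapsto e^{t\Omega_i}Q$ preserves $\mathcal O_j$ and its uniform measure. Write $\partial_i$ for the derivative along this flow, and put $\phi_i(Q)=(c_j^Tw_j)(f_i^Tw_j)$. By Lemma \ref{post},
\[
\E\big[\partial_i\phi_i+\phi_i\langle Y,\Omega_iQ\rangle\ \big|\ \mathcal H_j,Y\big]=0 .
\]
Using $\partial_iw_j=\Omega_iw_j$, we compute
\[
\sum_i\partial_i\phi_i=\|c_j\|^2-(r-j+1)\beta_j^2,\qquad \sum_i\phi_i\Omega_i=\beta_j(c_jw_j^T-w_jc_j^T).
\]
With $\Psi=YQ^T-QY^T$, which does not depend on $j$, this gives
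\begin{equation}\label{ibp}
(r-j+1)\,\E\beta_j^2=\E\|c_j\|^2+\E\big[\beta_j\,c_j^T\Psi w_j\big].
\end{equation}

The $w_j$ are orthonormal and $\sum_j\beta_j^2\le1$. By Lemma \ref{tri}, applied to the matrix $(w_p^T\Psi w_j)_{p,j}$,
\[
\sum_j\beta_jc_j^T\Psi w_j=e_1^T\Psi\sum_j\beta_jw_j-\sum_{p<j}\beta_p\beta_j\,w_p^T\Psi w_j\le(1+h)\|\Psi\| .
\]
Moreover $\E\|\Psi\|\le2\E\|Y\|\le2\tau+4\sqrt{\tau r}$. Since $\tau=O(r\ell^{-3})$ and $h\le3\ell$, we have $(1+h)\E\|\Psi\|=o(r)$. Summing (\ref{ibp}) over $j$ gives $(r-m)\E\sum_j\beta_j^2\le m+o(r)$. The claim follows from $m\le r/100$.
\end{proof}

\subsection{Optimality of the sample sizes}
We can now prove the lower bounds announced in the introduction. The dimension $n$ is again a free parameter.

\begin{teo}\label{lower}
Let Assumption \ref{large} hold, let $n\ge\Lambda^2\kappa$ and let $\eta=1/2$. Consider any randomized method.
\begin{description}
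\item[i)] Suppose that it uses at most $\Lambda^2\ell^{-24}$ products and at most $\Lambda^4\kappa^2\ell^{-24}$ entries. Then there are $J\in\cC$ and $b\ne0$ for which its output satisfies (\ref{res}) or (\ref{err}) with probability at most $1/10$.
\item[ii)] Suppose that it uses no products and at most $10^{-6}n\Lambda^2$ entries. Then there are $J\in\cC$ and $b\ne0$ for which its output satisfies (\ref{err}) with probability at most $1/10$.
\end{description}
\end{teo}
\begin{proof}
On inputs outside the class, we stop the method and output zero if it is undefined or is about to exceed its budget.

i) First consider the dimension $n_0=\lfloor500r\kappa\rfloor$ of Section 4.1. The two budgets are at most $k$ and $\delta^2n_0^2$. Fix the random seed of the method, and run it on (\ref{hard}). Suppose that the event of Lemma \ref{member} holds and that the method succeeds. Then $e_1$ is within $0.6$ of $Q\cV$, so $\sum_j\beta_j^2\ge0.64$. By Lemma \ref{haar} and Markov's inequality, this has probability at most $1/32$. Averaging over the seed, we find an instance in the event of Lemma \ref{member} on which the success probability is at most $1/(32\cdot0.99)<1/10$.

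Now let $n\ge\Lambda^2\kappa\ge n_0$ and $a=\lfloor n/n_0\rfloor$, so that $an_0\ge n/2$. Let the columns of $R\in\R^{n\times n_0}$ be the normalized indicator vectors of $n_0$ disjoint sets of size $a$. Put $J'=I+R(J-I)R^T$ and $b'=Rb$. For $J$ in the event of Lemma \ref{member}, we have $J'\in\cC$. Each query to $J'$ is answered by at most one query of the same kind to $J$. Moreover, $s=R^Ts'$ satisfies
\[
Js-b=R^T(J's'-b'),\qquad s-J^{-1}b=R^T(s'-J'^{-1}b'),
\]
and $J'^{-1}b'=RJ^{-1}b$. So a method in dimension $n$ yields one in dimension $n_0$ with the same budgets and at least the same success probability.

ii) Let $n'=\lfloor n/2\rfloor$ and $\beta=20n/(\Lambda n')\le41/\Lambda$. Draw $\chi\in\{\pm1\}^{n'}$ uniformly. Given $\chi$, let $Z\in\{\pm1\}^{n'\times n'}$ have independent entries with $\E Z_{ij}=\beta\chi_i$. Set
\[
K=\frac\Lambda n\begin{pmatrix}0&Z\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\-\mathbf 1\end{pmatrix},
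\]
padded with zeros if $n$ is odd. A matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ with probability $1-o(1)$ \cite{Ver}. So, with probability at least $0.99$,
\[
\Big\|\frac\Lambda nZ-\frac{20}{n'}\chi\mathbf 1^T\Big\|\le\frac{C\Lambda}{\sqrt n}\le\frac12 .
\]
On this event $\|J^{-1}\|=\|I-K\|\le22\le\kappa$ and $\|J^{-1}b\|\le21\sqrt{n'}$. Also, the first block of $J^{-1}b$ is within $\sqrt{n'}/2$ of $20\chi$. If (\ref{err}) holds, the first block of $s$ is then within $11\sqrt{n'}$ of $20\chi$. Its signs therefore agree with $\chi$ in at least $2n'/3$ positions.

Let $\pi$ be the probability of such an agreement. If $Z$ consisted instead of fair signs independent of $\chi$, this probability would be at most $e^{-n'/18}$, by Hoeffding's inequality. Each new entry adds at most $\beta^2$ to the Kullback--Leibler divergence between the two joint laws of $\chi$ and the answers. The data processing inequality gives
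\[
\pi\,n'/18\le10^{-6}n\Lambda^2\beta^2+\log2 .
\]
Hence $\pi\le0.07$, and we select an instance as in i).
\end{proof}

Theorem \ref{lower} i) matches Theorem \ref{thtwo} up to powers of $\ell$. Parts i) and ii) together match Theorem \ref{thone} for methods without products.

\section{Conclusions}
For dense Jacobians of the second kind, we determined the number of entries needed for a Newton step up to logarithmic factors. Uniform sparsification is optimal among methods that use a single residual, and it needs far fewer entries than a spectral-norm analysis prescribes. Logarithmically many products remove the dependence on the dimension and on the accuracy. Further products give no substantial saving until there are nearly enough of them to dispense with the Jacobian entirely.

The lower bounds concern one Newton equation, or equivalently an affine system. We do not claim that the number of outer iterations in Theorem \ref{global} is optimal, and we have not optimized constants or powers of $\ell$. The corresponding questions remain open when products with $J^T$ are allowed, and for overdetermined least-squares problems.

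\end{document}
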